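# Closest or Random? Sharp Limits of Spatial multi-LRU Caching under Abundant Coverage Overlaps

Claude

*Autonomous unpublished manuscript*

**Abstract**—The multi-LRU-One policy of Giovanidis and Avranas stores a missed object in one of the stations that cover the user. This article determines how near the policy comes to their hit probability upper bound when multi-coverage is abundant, meaning that the bound is evaluated with caches $c$ times smaller and $c$ is large. We treat the version in which only the selected station acts, and use no Che-like approximation. Suppose first that the *closest* station is selected, cells are equal discs, and traffic follows the Independent Reference Model (IRM) with users uniform on a convex region. As $c\to\infty$, the worst-case fraction of the bound that the policy attains is exactly $1/4$. If a *random* covering station is selected instead, the whole bound is attained in the limit, for cells of any shape. This guarantee extends to every request trace that is independent of the policy's choices. When each user reaches at least $m$ caches of size $K$, the expected long-run hit ratio is at most $(1+2\ln c)/c$ below the request share of any $mK/c$ objects. Over arbitrary cells and cache sizes, the constant 2 is best possible. With arbitrary cells and a changing catalogue, every online policy that stores one copy per miss can be forced to lose order $(\ln c)/c$.

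**Index Terms**—Wireless, Cache, multi-LRU, Hit Probability, Lower Bounds, IRM, Temporal locality.

## I. Introduction

A wireless user who is covered by $m$ stations, each caching $K$ objects, can search $mK$ memory slots. A central controller can fill these slots with different objects. Giovanidis and Avranas [1] proposed to obtain such diversity without a controller, through the *spatial multi-LRU* policies. In multi-LRU-One, an object is inserted only when no covering station has it, and then only once. Their simulations on Poisson and lattice networks show performance near that of centralised placement once cells overlap enough.

Two questions follow. Does sufficient multi-coverage bring the policy near the centralised benchmark on every network? And how small can the remaining gap be made?

The answers depend on which station receives the missed object. The definition in [1] allows the closest station, a random one, or another criterion, and the analysis there adopts the closest. We show that this choice can cost three quarters of the hit probability, however many stations cover each user. The random choice has no such weakness, and we find its worst-case loss including the leading constant.

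### A. Related research

*Single Cache:* LRU under IRM is usually evaluated by the approximation of Che et al. [2]. Comparison with a benchmark that has less memory goes back to Sleator and Tarjan [3].

*Multiple Caches:* Placement with known popularities is optimised in [4], [5]. Multi-LRU is studied in [1], [6] through approximations and simulation. The closest later works are by Leonardi and Neglia [7], who also consider random station selection, and by Neglia et al. [8]. They prove local and global optimality, respectively, for variants whose insertion probability tends to zero. Both proofs assume stationary traffic and rest on the characteristic time and exponentialisation approximations. Our results concern the exact dynamics, with every covered miss inserted. We know of no earlier proof that multi-LRU pools the memory of arbitrarily overlapping cells, nor of a sharp limit on its failure to do so.

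*Traffic:* Online learning policies [9], [10] have regret guarantees on arbitrary traces and need no memory surplus. They maintain state for the whole catalogue, and their guarantees do not apply to LRU lists.

*Hitting Sets:* With one object and no evictions, the problem becomes online hitting set; see [11], [12] for recent work. Adding a random element of each unhit set is Pitt's rule [13]. We also use rendezvous hashing [14] as a reference policy. Its short analysis below adapts the classical sampling bound for hypergraph transversals, as in Alon [15], and we claim no new idea there.

### B. Contributions

- *Closest station:* For equal discs and IRM users uniform on a convex region, the policy attains a quarter of the upper bound for caches of size $K/c$, up to $8c^{-1/6}$ (Theorem 1). An explicit layout shows that $1/4$ cannot be raised, for any $K$ and from any initial state (Theorem 2). From empty caches, a lattice hotspot with Zipf popularity already limits the hit probability to $4/9+o(1)$.
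- *Random station:* We bound the expected number of misses on every network and every trace fixed in advance (Theorem 3). The bound covers both IRM and temporal locality.
- *Lower bounds:* For cells of arbitrary shape, the leading constant of this bound is exact. No online policy that stores one copy per miss can reduce it by more than half (Theorem 4).

## II. Caching and its Management

There are $n$ stations, each with an LRU list of $K\ge1$ unit-size objects. Request $t=1,2,\ldots$ asks for object $z_t$ and is covered by a set $I_t$ of stations. It is a *hit* if some station of $I_t$ holds $z_t$, and a *miss* otherwise.

If $I_t\neq\emptyset$, multi-LRU-One selects a *home* station $J_t\in I_t$, which alone acts.

- (a. *Update*) If the home holds $z_t$, it moves $z_t$ to the front of its list.
- (b. *Insertion*) If the request is a miss, the home inserts $z_t$ at the front, evicting its last object if the list is full.

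We consider three selection rules.

- **Closest:** $J_t$ is the nearest station. This is the version analysed in [1, Sec. IV-B].
- **Random:** $J_t$ is uniform in $I_t$, independently for each request.
- **Hashed:** each object $j$ and station $i$ have an independent mark $U_{j,i}$, uniform in $[0,1]$, and $J_t$ minimises $U_{z_t,i}$ over $I_t$.

An action pushes any other object back by at most one position. This gives the *survival property*:

> **(S)** An object inserted at station $i$ by request $s$ is still there when request $t>s$ arrives, provided that fewer than $K$ of the requests strictly between them have home $i$ and ask for other objects.

Our guarantees use no other property of LRU. One may prefer to update the serving cache on a hit, as in [6]. Since only insertions evict, (S) and the guarantees then hold with $K$ replaced by 1.

## III. Network Model

*Wireless multi-coverage:* In a *Boolean network*, stations occupy distinct points $x_i$ of a compact convex region $\Omega\subset\mathbb R^2$ of area $|\Omega|>0$. Each covers a disc of radius 1, and user positions are independent and uniform on $\Omega$. The *home region* $H_i$ is the intersection of $\Omega$ with the disc and the Voronoi cell of $x_i$. It is convex, contains $x_i$, and has probability $w_i=|H_i|/|\Omega|>0$. In a *general network* the sets $I_t$ are unrestricted.

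*Traffic Models:* Under IRM the pairs $(z_t,I_t)$ are i.i.d. and $z_t$ is independent of $I_t$. Popularities are $a_1\ge\dots\ge a_F>0$. The coverage number $\mathcal N=|I_t|$ has law $\{p_m\}$. For the closest and random rules the lists form a finite Markov chain. Hence expected long-run frequencies exist for each initial state, and $P_{hit}$ denotes that of hits.

In Section V the trace $(z_t,I_t)$ is arbitrary. It may be random, provided it is independent of the policy's choices. This includes the shot noise traffic of [1].

*Hit performance upper bound:* Write $A(x)=\sum_{j\le x}a_j$ and
$$P_{ub}(\kappa)=\sum_m p_m A(m\kappa),\qquad \kappa>0 .$$
The bound of [1] is $P_{ub}(K)$. We compare a policy that has caches of size $K$ with $P_{ub}(K/c)$, where $c\ge1$. Equivalently, the policy has $c$ times the coverage number granted to the benchmark.

For every $\tau>0$,
$$\sum_j a_j\,\mathbb P(a_j\mathcal NK\ge\tau)\ \ge\ P_{ub}(K/c)-\tau/c. \tag{1}$$
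Indeed, given $\mathcal N=m\ge1$, the objects with $j\le mK/c$ and $a_j<\tau/(mK)$ have total popularity at most $\tau/c$.

## IV. The Closest Rule under Spatial IRM traffic

This section concerns Boolean networks under IRM. We begin with an example that shows the mechanism.

### A. A lattice hotspot

Place stations at the points of $\eta\mathbb Z^2$ in the disc of radius $1/2$ about the origin, and let $\Omega$ be the concentric disc of radius $3/2$. Take $F=\lfloor\eta^{-3/2}\rfloor$ objects with Zipf exponent $\gamma\in[0,1)$. Fix $K$, start with empty caches, and let $\eta\to0$.

Each interior point of $\Omega$ is covered by order $\eta^{-2}\gg F$ stations. Thus $P_{ub}(K/c)\to1$ for every fixed $c$.

Call a station *inner* if its four lattice neighbours are stations. Its Voronoi cell lies in their convex hull, hence in the disc of radius $1/2$. All its home users are therefore covered by the entire network. So an object enters an inner cache only when it is cached nowhere, and two inner caches never hold the same object.

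The other stations number $O(1/\eta)$. At any time, all but $O(K/\eta)$ objects are thus available on an area of at most $\pi$. Since $|\Omega|=9\pi/4$,
$$P_{hit}\le \frac49+A\big(O(K/\eta)\big)=\frac49+O\big(\eta^{(1-\gamma)/2}\big). \tag{2}$$
This holds whichever cache is updated on a hit. The users who miss are covered by many stations, but they cannot insert into the inner ones.

### B. One quarter is always attained

**Theorem 1.** *For every Boolean network, popularity law, cache size $K$, initial state and $c\ge1$, the closest rule satisfies*
$$P_{hit}\ \ge\ \tfrac14P_{ub}(K/c)-8c^{-1/6}.$$

The following lemma replaces the characteristic time. A station with a small home region inserts rarely but keeps its objects long, and the two effects cancel.

**Lemma 1.** *Fix an object $j$, a nonempty set $Q$ of stations, a set $E$ of network states and $\theta>0$. Suppose that in every state of $E$, and for every $i\in Q$, station $i$ does not hold $j$ and at least a fraction $\theta$ of $H_i$ would miss $j$. Then the long-run frequency $e$ of $E$ satisfies*
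$$e\le \frac1{\theta a_jK|Q|}.$$

*Proof.* Call request $t$ a *trigger* if it finds the state in $E$, asks for $j$, misses, and has its home in $Q$. From a state in $E$, a trigger with home $i$ has probability at least $\theta a_jw_i$.

For such a trigger, let $t+L$ be the $K$-th later request with home $i$. Then $L$ is independent of the first $t$ requests and has mean $K/w_i$. By (S), requests $t+1,\dots,t+L$ find $j$ at station $i$, so none of them is a trigger. The intervals $(t,t+L]$ of different triggers are therefore disjoint.

For any integer $D$, the sum of $\min(L,D)$ over triggers $t\le T$ is thus at most $T+D$. Take expectations, divide by $T$, and let $T\to\infty$ and then $D\to\infty$. This gives $e\sum_{i\in Q}\theta a_jw_i\cdot K/w_i\le1$. ∎

*Proof of Theorem 1.* Put $\delta=c^{-1/6}$ and $\tau=c^{5/6}$. Fix an object $j$ and let $m_j=\tau/(a_jK)$.

Tile the plane by squares of diagonal $\delta$. A unit disc meets at most $2\pi(1+\delta)^2/\delta^2<26/\delta^2$ of them. Call a square *heavy* if it contains at least $m_j\delta^2/26$ stations. Every location with coverage number at least $m_j$ lies within distance 1 of a heavy square.

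Fix a heavy square and let $Q$ be its set of stations. Let $E$ consist of the states with no copy of $j$ within distance $1+\delta$ of the square. For $i\in Q$, the set $x_i+\delta(H_i-x_i)$ lies in $H_i$, has area $\delta^2|H_i|$, and is within distance $\delta$ of $x_i$. In a state of $E$, all its users miss $j$. Lemma 1 with $\theta=\delta^2$ gives
$$e\le \frac{26}{\tau\delta^4}=26\delta .$$

Let $W_r$ be the part of $\Omega$ within distance $r$ of a copy of $j$. Outside $E$, every location within distance 1 of the square belongs to $W_{2+2\delta}$. Hence the long-run mean of $|W_{2+2\delta}|/|\Omega|$ is at least $\mathbb P(\mathcal N\ge m_j)-26\delta$.

For $r\ge1$ we have $|W_r|\le r^2|W_1|$, a form of Kneser's inequality [16]. To see it, divide $\Omega$ into the Voronoi cells of the copies. By convexity, shrinking a cell by the factor $1/r$ about its copy maps its part of $W_r$ into its part of $W_1$.

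The hit probability of $j$ is the long-run mean of $|W_1|/|\Omega|$. It is therefore at least
$$\frac{\mathbb P(\mathcal N\ge m_j)-26\delta}{4(1+\delta)^2}\ \ge\ \frac14\mathbb P(\mathcal N\ge m_j)-7\delta .$$
Multiply by $a_j$, sum over $j$, and apply (1) with $\tau/c=\delta$. ∎

### C. One quarter cannot be improved

**Theorem 2.** *For all $K\ge1$, $c\ge1$ and $d\in(0,1)$, there are a Boolean network and a popularity law with $P_{ub}(K/c)\ge1-d$ such that, from every initial state, the closest rule has*
$$P_{hit}\le\tfrac14+2d .$$

*Proof.* We choose, in this order, a small $\varepsilon\le1/10$ and large integers $h$, $k$ and $F$. Let $\Omega$ be the disc of radius 2 about the origin, and put $m=\lceil ch/K\rceil$. The stations form three concentric groups.

- The **core** is a $(k+2)\times(k+2)$ square grid inside the disc of radius $\varepsilon/2$, with $k^2\ge m$.
- The **ring** has $n_r=\lceil6m/\sqrt\varepsilon\rceil$ equally spaced stations at radius $1+\varepsilon$. We take $h$ large enough that $n_r\ge8/\varepsilon$.
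- The **guards** are $n_g=\lceil\pi/\varepsilon\rceil$ equally spaced stations at radius $1+2\varepsilon$.

There are $h$ *hot* objects, each of popularity $a=(1-d)/h$. The other $F-h$ objects are *cold* and share popularity $d$ equally. We take $F-h\ge\max(2nK,\,d/a)$.

*(i) Coverage.* Users at radius at most $1/2$ are covered by the whole core. Consider a user at radius $\rho\in[1/2,2]$ and a ring station at angular distance $\phi$. Their squared distance is at most
$$(\rho-1-\varepsilon)^2+\rho(1+\varepsilon)\phi^2\le1-\varepsilon+3\phi^2 .$$
So at least $\lfloor n_r\sqrt{\varepsilon/3}/\pi\rfloor\ge m$ ring stations cover this user. Hence $P_{ub}(K/c)\ge A(h)=1-d$.

*(ii) Home regions on the ring.* The home region $H_i$ of a ring station lies in the sector of angle $2\pi/n_r$ centred on it.

It contains no point of radius $\rho>1+3\varepsilon$. Such a point has a guard within angle $\varepsilon$, at squared distance at most $(\rho-1-2\varepsilon)^2+3\varepsilon^2<(\rho-1-\varepsilon)^2$.

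It contains every point of the sector with $\rho\in[2/3,1-\varepsilon]$. Such a point is within $1+\frac32\varepsilon-\rho$ of $x_i$. All guards are at least $1+2\varepsilon-\rho$ away, and all core stations at least $\rho-\varepsilon/2$.

The fraction of $H_i$ outside the disc of radius $1-\varepsilon$ is therefore at most
$$\frac{(1+3\varepsilon)^2-(1-\varepsilon)^2}{(1-\varepsilon)^2-4/9}\le25\varepsilon .$$
Every core station covers that disc.

*(iii) The core holds the hot objects.* The home regions of the $k^2$ interior core stations lie in the disc of radius $\varepsilon/2$, which only the core covers. By Lemma 1 with $\theta=1$, a given hot object is absent from the core with frequency at most $1/(aKk^2)$. Choose $k$ so that this is at most $\varepsilon$.

*(iv) The ring holds few hot objects.* A hot request with home $i$ on the ring misses only if the user is outside radius $1-\varepsilon$ or the object is absent from the core. By (ii) and (iii), hot insertions at $i$ have frequency at most $26\varepsilon w_i$.

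Given the past, a request with home $i$ asks with probability at least $d/2$ for a cold object that is cached nowhere. If $K$ successive home requests do so, they replace the whole list. A copy therefore stays for at most $\sigma=K(2/d)^K$ home requests in expectation. By Wald's identity, this is at most $\sigma/w_i$ requests of the whole network. The same bound applies to the initial copies.

Multiplying frequency by stay, the long-run mean number of hot objects at $i$ is at most $26\varepsilon\sigma$. Since $n_r\le14ch/\sqrt\varepsilon$, the whole ring holds on average at most $364c\sigma\sqrt\varepsilon\,h$ hot objects.

*(v) Total.* A hit requires a user covered by the core, or a hot object held on the ring, or a hot object held by a guard, or a cold object. Hence
$$P_{hit}\le\frac{(1+\varepsilon)^2}4+364c\sigma\sqrt\varepsilon+\frac{n_gK}h+d .$$
This is at most $1/4+2d$ once $\varepsilon$ is small and then $h$ is large. ∎

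The loss does not depend on $\Omega$ having a boundary. Repeat the pattern on a torus, around the points of a triangular lattice of spacing $2\sqrt3$. Every user is within distance 2 of a centre, and steps (i)–(iv) apply to each copy of the pattern. Each core now accounts for an area $6\sqrt3$, so the conclusion holds with $\pi/(6\sqrt3)<0.303$ in place of $1/4$.

## V. The Random Rule under temporal locality traffic

We now allow general networks and arbitrary traces. Write $\ln^+x=\max(0,\ln x)$.

### A. A miss bound for every trace

**Theorem 3.** *Fix a block of $T$ consecutive requests. Let $S$ be a subset of them that asks for at most $h\ge1$ distinct objects and has $|I_t|\ge m>0$ for all $t\in S$. Let*
$$B\ \ge\ \frac hm\Big(n+\frac TK\Big).$$
*Whatever the caches hold at the start of the block, the number $X$ of misses in $S$ satisfies*
$$\mathbb E X\le B\Big(1+2\ln^+\frac{|S|}B\Big)\quad\text{(random rule)}, \tag{3}$$
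$$\mathbb E X\le B\Big(1+\ln^+\frac{|S|}B\Big)\quad\text{(hashed rule)}. \tag{4}$$

The proof of (3) opposes two facts. A request is unlikely to miss if many recent misses could have placed its object within reach. But if misses are numerous, many pairs of them must be recent to each other and share stations.

Number the block $1,\dots,T$ and condition on the initial state. Let $M_t$ indicate that request $t$ misses. Define
$$\pi_{t,i}=\mathbb P(J_t=i),\qquad g_i(s,t)=\mathbb P(\text{fewer than $K$ of }J_{s+1},\dots,J_{t-1}\text{ equal }i).$$
These numbers depend only on the trace. For $t\in S$ define the *exposure*
$$\Lambda_t=\sum_{\substack{s\in S,\ s<t\\ z_s=z_t}}M_s\sum_{i\in I_t}\pi_{s,i}\,g_i(s,t).$$

**Lemma 2.** *Under the random rule, $\mathbb E[M_te^{\Lambda_t}]\le1$ for every $t\in S$.*

This exact inequality takes the place of the Cache Independence Approximation of [1]. It is proved in the Appendix.

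*Proof of (3).* Put $\mu_t=\mathbb EM_t$ and $x=\mathbb EX$. We may assume $x>B$. By Lemma 2 and Jensen's inequality conditional on $M_t=1$, we have $\mathbb E[M_t\Lambda_t]\le\mu_t\ln(1/\mu_t)$. By concavity,
$$\sum_{t\in S}\mathbb E[M_t\Lambda_t]\le x\ln\frac{|S|}x. \tag{5}$$

For the opposite estimate, fix the outcome and put $y_{t,i}=M_t\pi_{t,i}$ for $t\in S$. Since $\pi_{t,i}\le1/m$,
$$\sum_{t,i}y_{t,i}=X,\qquad\sum_{t,i}y_{t,i}^2\le \frac Xm,$$
and
$$\sum_{t\in S}M_t\Lambda_t\ \ge\ m\sum_i\sum_{\substack{s<t\text{ in }S\\ z_s=z_t}}y_{s,i}\,y_{t,i}\,g_i(s,t). \tag{6}$$

Draw an independent copy $J'$ of the sequence of homes. For each station $i$, cut the block just after the $K$-th, $2K$-th, … request with $J'_r=i$. Over all stations this produces at most $n+T/K$ pieces. If $s<t$ lie in the same piece of station $i$, fewer than $K$ requests strictly between them have $J'_r=i$. Hence $g_i(s,t)$ is at least the probability, over $J'$, that $s$ and $t$ share a piece of station $i$.

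For a given $J'$, group the pairs $(t,i)$ by station, piece and object. There are at most $h(n+T/K)\le mB$ groups. By Cauchy–Schwarz, the squares of the group totals of $y$ sum to at least $X^2/(mB)$. Remove the diagonal terms, halve, and average over $J'$. Then (6) gives
$$\sum_{t\in S}M_t\Lambda_t\ \ge\ \frac12\Big(\frac{X^2}B-X\Big).$$
Taking expectations and using (5), we get $x^2/B-x\le2x\ln(|S|/x)$. As $x>B$, this implies (3). ∎

*Proof of (4).* Put $\theta=\min\{1,\,m^{-1}\ln^+(|S|/B)\}$. The expected number of requests in $S$ whose home has a mark above $\theta$ is at most $|S|(1-\theta)^m\le B$.

Every other miss in $S$ inserts some object $j$ at a station with $U_{j,i}\le\theta$. Let $T_{j,i}$ count the requests of the block that have home $i$ and ask for objects other than $j$. It is independent of $U_{j,i}$, and $\sum_iT_{j,i}\le T$. By (S), object $j$ is inserted at $i$ at most $1+T_{j,i}/K$ times. These misses therefore have expectation at most $h\theta(n+T/K)\le B\ln^+(|S|/B)$. ∎

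### B. Consequences for the hit probability

**Corollary 1 (any trace).** *Suppose that each of $T$ consecutive requests is covered by at least $m\ge1$ stations, and let $c\ge1$. Choose, even with hindsight, at most $mK/c$ objects, and let $\beta$ be their share of these requests. The expected hit ratio of the random rule is at least*
$$\beta-\Big(1+\frac{nK}T\Big)\frac{1+2\ln c}c. \tag{7}$$

*Proof.* Apply (3) to the requests for these objects, with $B=(T+nK)/c$. Then $|S|/B\le c$. ∎

For constant coverage number $m$, the best $\beta$ is the bound of [1] for periodic prefetching, with caches of size $K/c$ and perfect foresight of the period's demand.

**Corollary 2 (IRM).** *On every general network, from every initial state and for every $c\ge1$, the random rule satisfies*
$$P_{hit}\ \ge\ P_{ub}(K/c)-\frac{2+\ln c}{\sqrt c}.$$

*Proof.* Put $\tau=\sqrt c$. For each object $j$, apply (3) to its requests with coverage number at least $\tau/(a_jK)$, taking $h=1$ and $B=a_j(T+nK)/\tau$. By the law of large numbers and bounded convergence, their misses have long-run frequency at most $a_j(1+2\ln\tau)/\tau$. Sum over $j$ and use (1). ∎

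### C. Lower bounds

A *single-copy* policy stores at most one copy of the requested object at each miss, and stores nothing otherwise. It is *online* if it does not know future covering sets. It may be centralised and may know the sequence of objects.

**Theorem 4.** *Let $\delta\in(0,1)$ and let $c$ be a sufficiently large integer. For each of (a) and (b) there are arbitrarily large $m$, a general network of $n$ stations, and a random sequence of at most $cn/m$ requests for one object, each covered by exactly $m$ stations, with the following property. For every $K$ and every initial state in which the object is cached nowhere:*

*(a) every online single-copy policy has at least $(1-\delta)\frac nm\ln c$ expected misses;*

*(b) the random rule has at least $(2-\delta)\frac nm\ln c$ expected misses.*

*Proof.* The demand sweeps along a line of stations. Take integers $L\ge\ell\ge1$ and $b\ge2$, and form $L$ groups of $\nu=\ell b^2$ stations. For $k=1,\dots,L-\ell+1$, *window* $k$ consists of groups $k,\dots,k+\ell-1$.

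Stage $k$ has $cb$ independent requests. Each is covered by $b$ stations from every group of window $k$, drawn uniformly without replacement. Thus $m=\ell b$ and $n/m=Lb$, and there are at most $cn/m$ requests in all.

Suppose that the groups $g$ of the current window hold $u_g$ copies, with total $u$. The next request misses with probability at least
$$\prod_g\Big(1-\frac{u_g}{\nu-b}\Big)_+^b\ \ge\ \Big(1-\frac u{\nu-b}\Big)_+^b=:\psi(u).$$
The function $\psi$ is convex and nonincreasing. For fixed $y$ and $\ell$, we have $\psi(ym)\to e^{-y}$ as $b\to\infty$.

For (a), take $L=\ell=1$ and let $Y_1$ be the number of misses. For (b), let $Y_k$ count the insertions into window $k$ up to the end of stage $k$. In both cases $Y_k$ bounds the number of misses in stage $k$. It also bounds the number of copies in the window throughout that stage. By Jensen's inequality,
$$\mathbb EY_k\ge cb\,\psi(\mathbb EY_k).$$

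Put $y=(1-\delta/4)\ln c$. If $\mathbb EY_k\le ym$, then $y\ell\ge c\,\psi(ym)$, and the right side tends to $c^{\delta/4}$ as $b\to\infty$. This is impossible when $c$ is large in terms of $\ell$ and $\delta$, and $b$ is then large. Hence $\mathbb EY_k\ge ym$ for every $k$. This proves (a), where $m=n/m$.

Under the random rule, a miss in stage $k$ inserts into group $k+r$, with $r$ uniform on $\{0,\dots,\ell-1\}$. This copy is counted only in $Y_k,\dots,Y_{k+r}$, that is, at most $(\ell+1)/2$ times on average. So the total number $X$ of misses satisfies $\frac{\ell+1}2\,\mathbb EX\ge(L-\ell+1)ym$. Equivalently,
$$\mathbb EX\ \ge\ \frac{2\ell}{\ell+1}\cdot\frac{L-\ell+1}L\cdot\frac nm\,y .$$
Taking $\ell$ large in terms of $\delta$, and $L=\ell^2$, gives (b). ∎

Three consequences follow.

(i) *Both leading constants in Theorem 3 are exact.* In these examples $h=1$, and the least admissible $B$ lies between $n/m$ and $(1+c/m)\,n/m$. So $|S|/B\le c$, and we can let $m\to\infty$ and then $c\to\infty$.

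(ii) *The constant 2 in (7) is exact even as $T\to\infty$.* Fix $\varepsilon>0$, take the sequence of (b) with parameter $\lfloor\varepsilon c\rfloor$, and let $K$ be a large multiple of $c$. Alternate two phases. The first runs this sequence for each of $mK/c$ fixed objects, using at most $\varepsilon nK$ requests. The second makes $\lceil(1+\varepsilon)nK\rceil$ requests for distinct new objects, from uniformly random sets of $m$ stations.

As $K\to\infty$, the second phase replaces every list with probability tending to one. The misses on the fixed objects then form a long-run fraction of all requests that is at least
$$\frac{(2-\delta)\ln\lfloor\varepsilon c\rfloor}{(1+2\varepsilon)\,c}-o(1).$$
Since $\delta$ and $\varepsilon$ are arbitrary, the worst-case long-run loss of the random rule is $(2+o(1))(\ln c)/c$ as $c\to\infty$.

(iii) *Under temporal locality, no online single-copy policy avoids the logarithm.* Let $c$ divide $K$. In each period, run the sequence of (a) independently for $mK/c$ new objects. Then $T=nK$ and $\beta=1$, yet every such policy has expected miss ratio at least $(1-\delta)(\ln c)/c$. This matches the order of (7).

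Policies that store several copies, such as multi-LRU-All, pay the same price in transfers. The proof of (a) applies to any online policy if $Y_1$ is taken to be the larger of its number of misses and its number of stored copies.

## VI. Comparison of policies

Table I collects the worst-case results as $c\to\infty$.

**Table I: Effect of the selection rule**

| Setting and quantity | Policy | Exact value |
|---|---|---|
| Boolean network, IRM: guaranteed fraction of $P_{ub}(K/c)$, up to an additive $o(1)$ | Closest | $1/4$ |
| | Random | $1$ |
| General network, any trace: coefficient of $B\ln(\lvert S\rvert/B)$ in the misses | Random | $2$ |
| | Best online single-copy (attained by Hashed) | $1$ |

On the hotspot of Section IV-A, Corollary 2 gives $P_{hit}\to1$ for the random rule, against at most $4/9$ in the limit for the closest rule. On the networks of Theorem 2, with $c$ large and $d$ small, the gain approaches a factor of four.

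These examples also limit the scope of the Che-like formula of [1] for multi-LRU-One,
$$P_{CIA}=\sum_ja_j\sum_mp_m\big(1-e^{-a_jmu}\big),\qquad\text{where }\sum_j\big(1-e^{-a_ju}\big)=K .$$
The second equation forces $u\ge K$. So (1) gives $P_{CIA}\ge(1-e^{-\sqrt c})\big(P_{ub}(K/c)-c^{-1/2}\big)$. Applied to the layouts of Theorem 2, the formula overestimates the hit probability by an amount approaching $3/4$. These layouts are clustered, so the result does not conflict with the Poisson and lattice simulations of [1].

## VII. Conclusions

Abundant multi-coverage does not by itself bring multi-LRU-One near centralised performance. With equal discs and uniform IRM users, insertion at the closest station guarantees exactly one quarter of the benchmark in the limit. Insertion at a random covering station closes the gap on every network, without counters, popularity estimates or messages between stations. Among online single-copy policies on general networks, its miss bound can be improved by a further factor of two and no more.

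Two questions remain open. The logarithmic lower bounds use cells that are not discs, and the exact rate for discs is not determined here. When hits refresh the serving cache, our guarantees hold only with $K$ replaced by 1, and it would be useful to recover the full dependence on $K$.

## Appendix: Proof of Lemma 2

Fix $t\in S$ and write $j=z_t$. For each $i\in I_t$ define a *credit* $k_i(s)$ for $0\le s<t$, starting from $k_i(0)=0$.

- If request $s$ belongs to $S$ and inserts $j$ at $i$, set $k_i(s)=K$.
- Otherwise, if $J_s=i$, set $k_i(s)=(k_i(s-1)-1)_+$.
- Otherwise, leave the credit unchanged.

By (S), a station with positive credit holds $j$. Define
$$\varphi_i(k,s)=\mathbb P(\text{at least $k$ of }J_{s+1},\dots,J_{t-1}\text{ equal }i),\qquad \Phi_s=\prod_{i\in I_t}\varphi_i(k_i(s),s).$$
Then $\varphi_i(0,s)=1$ and $\varphi_i(K,s)=1-g_i(s,t)$. In particular $\Phi_0=1$. If request $t$ misses, all credits at time $t-1$ vanish, so $M_t\le\Phi_{t-1}$.

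Let $\lambda_s$ be the term of index $s$ in $\Lambda_t$, and zero if there is none. Condition on $J_1,\dots,J_{s-1}$, which determine $M_s$ and $\lambda_s$. Put
$$u_i=\varphi_i(k_i(s-1),s),\qquad v_i=\varphi_i\big((k_i(s-1)-1)_+,s\big)\ge u_i .$$
Because the homes are independent,
$$\Phi_{s-1}=\prod_{i\in I_t}\big(u_i+\pi_{s,i}(v_i-u_i)\big). \tag{8}$$

*Case 1: $s$ is not a missed request of $S$ for $j$.* Then $\lambda_s=0$, and at most one credit decreases. The conditional mean of $\Phi_s$ is
$$\prod_iu_i+\sum_i\pi_{s,i}(v_i-u_i)\prod_{i'\ne i}u_{i'} .$$
These are some of the nonnegative terms in the expansion of (8), so their sum is at most $\Phi_{s-1}$.

*Case 2: $s$ is a missed request of $S$ for $j$.* All stations of $I_s\cap I_t$ have zero credit, so their factors in (8) equal 1. Stations outside $I_s$ have $\pi_{s,i}=0$, so their factors do not change. If $J_s=i\in I_t$, the factor of $i$ becomes $1-g_i(s,t)$. The conditional mean of $\Phi_s$ is therefore $\Phi_{s-1}(1-\lambda_s)\le\Phi_{s-1}e^{-\lambda_s}$.

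Hence $\Phi_s\exp(\lambda_1+\dots+\lambda_s)$ is a supermartingale, and
$$\mathbb E[M_te^{\Lambda_t}]\le\mathbb E[\Phi_{t-1}e^{\Lambda_t}]\le\Phi_0=1.\qquad∎$$
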